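# Listwise Unbiased Differentiable Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Learning to Rank (OLTR) methods improve a ranker from the clicks on its own rankings. The main guarantee for differentiable OLTR is due to Oosterhuis and de Rijke: their Pairwise Differentiable Gradient Descent (PDGD) gives every document pair an expected weight of the correct sign. This does not say what the pairs do together, or whether learning converges.

We introduce Tiered Pairwise Gradient Descent (TPGD), which keeps Plackett-Luce exploration and bounded, propensity-free weights, and we prove a stronger theorem for it. The sign guarantee holds for any differentiable model under a weaker assumption that allows arbitrarily dependent clicks. For users who read top-down, the expected score update also descends on a whole family of supervised ranking losses at once. With one score for each of $n$ documents and $K$ displayed positions, the regret after $T$ impressions is $\mathrm{poly}(K,\log nT)\sqrt{nT}$, which is optimal up to logarithms for fixed $K$. The same learning rate gives polylogarithmic regret when the top relevances are separated. In contrast, we prove that PDGD has linear regret on three documents, even though all its signs are correct there.

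## 1 Introduction

Search and recommendation systems collect far more clicks than relevance judgements. OLTR uses these clicks to update a ranker after every impression. Since a click depends on what was displayed and where, an OLTR method needs a reason to believe that its updates follow relevance and not its own earlier choices.

Oosterhuis and de Rijke [14] gave such a reason for PDGD. Their Theorem 1 writes the expected gradient as a weighted sum over document pairs, in which each weight has the sign of the user's preference. We see three limitations of this guarantee:

1. Its proof multiplies click probabilities at different positions. This is valid for conditionally independent clicks, but not for users who stop once they are satisfied.
2. It concerns each pair separately. A document belongs to many pairs, and their sum can enlarge a ranking error. Because the theorem does not cover this sum, Ai et al. [1] call PDGD only partially unbiased.
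3. It does not give convergence. Regret bounds were left open in [14], and the gap was noted again in [7, 15, 16].

We address all three with TPGD, which samples rankings exactly as PDGD does, but selects and weighs pairs differently. Three research questions guide the paper:

**RQ1** Can a gradient estimate be unbiased for every pair under weaker assumptions, and also be correct for the sum over pairs?

**RQ2** Does such an estimate lead to near-optimal regret?

**RQ3** Is it necessary to change PDGD to obtain these guarantees?

## 2 Related Work

### 2.1 Learning to rank from clicks

Pairwise learning from clicks goes back to Joachims [8]. FairPairs [17] removes position bias by randomly swapping neighbors, while counterfactual methods divide by examination propensities, which must be known or estimated [9]. Chaudhuri and Tewari [3] obtain unbiased gradients of ranking losses by importance weighting, when the true relevance of the top documents is revealed. We use neither propensities nor labels.

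### 2.2 Online learning to rank

BatchRank [18] and TopRank [12] learn a ranking for one query under general click models. They shuffle documents within blocks, and commit to an order after a statistical test. TopRank has regret $O(\sqrt{K^3nT\log T})$. PairRank [7] uses features and confidence intervals, and assumes a logistic model for the inferred preferences. These results do not concern gradient estimates for Plackett-Luce rankers. We borrow from [12, 18] the idea of treating the documents in a block symmetrically.

### 2.3 PDGD and beyond

Oosterhuis and de Rijke [15] isolate the condition on swapped rankings that their proof needs, and observe that other inference rules can satisfy it. The conclusion remains the sign property.

For a single position, softmax policy gradient is better understood [2, 10, 11]. Lattimore [11] proves polylogarithmic regret with a learning rate that depends quadratically on the smallest gap. In a diffusion model, he shows that this dependence is needed: poor actions boost whichever good action happens to lead [10]. Our weights are designed to remove this effect. Our regret proof shares its outline with [10, 11]: good documents never fall far behind, and regret is paid for by the growth of their scores.

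What we add is a guarantee for the sum over pairs and, to our knowledge, the first regret bound for a PDGD-type method. The contribution concerns differentiable methods; we do not improve on the regret rate of TopRank.

## 3 Method

Section 3.1 defines TPGD, and Section 3.2 states and proves its unbiasedness. Table 1 collects the notation.

**Table 1: Notation.**

| Notation | Description |
|---|---|
| $D$, $n$, $K$ | document set, its size $n\ge2$, and list length $K\le n$ |
| $r_a\in[0,1]$ | unknown relevance of document $a$ |
| $s_a=f_\theta(a)$, $w_a=e^{s_a}$ | score and weight of $a$ |
| $s_{(j)}$ | the $j$-th largest score |
| $Z_W$, $w_W^+$ | total and largest weight in $W\subseteq D$ |
| $R$, $c_i$ | displayed ranking, and click indicator at position $i$ |
| $R^{ab}$ | $R$ with $a$ and $b$ exchanged; if only one is displayed, the other replaces it |
| $\mathbf e_a$, $x_+$ | unit vector of $a$, and $\max(x,0)$ |

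### 3.1 Tiered Pairwise Gradient Descent

Rankings are drawn from the Plackett-Luce distribution
$$P(R)=\prod_{i=1}^K\frac{w_{R_i}}{Z_{D\setminus\{R_1,\dots,R_{i-1}\}}}. \tag{1}$$

TPGD sorts the documents by score and cuts the sorted list into *tiers*. Rank $j\ge2$ opens a new tier if one of the following holds:

- (T1) $j\le K$ and $s_{(j-1)}-s_{(j)}>1/K$;
- (T2) $s_{(j)}<s_{(K)}-1$ and $s_{(j-1)}-s_{(j)}>1/n$.

Scores in different tiers differ by more than $1/n$. Scores in the same tier differ by at most 3: the gaps down to rank $K$ total at most 1, those ending within 1 of $s_{(K)}$ below rank $K$ total at most 1, and each remaining gap is at most $1/n$. Let $m_a$ be the smallest weight in the tier of $a$, and let $m_{ab}=\min(m_a,m_b)$. Then
$$e^{-3}\min(w_a,w_b)\le m_{ab}\le\min(w_a,w_b). \tag{2}$$

A *tail* consists of a tier that opens at a rank at most $K$, together with all lower tiers. There are at most $K$ tails, and $D$ is one of them. Every tail $W$ contains the document of score rank $K$ and omits at most $K-1$ documents, so some member of $W$ is always displayed. We call the first displayed member the *leader* $A_W$, and write $\tau_W$ for its position.

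A click on the leader counts as a preference over every other document in the tail, whether or not that document was displayed or clicked. The preference receives the weight
$$\rho(a,b,R)=\frac{m_{ab}}{\min(w_a,w_b)}\,\min\Big(1,\frac{P(R^{ab})}{P(R)}\Big)\le1. \tag{3}$$
Comparing $R$ with $R^{ab}$ is the idea of [14], and the second factor is the Metropolis acceptance probability [13]. The score update and the gradient estimate are
$$g=\sum_{\text{tails }W}c_{\tau_W}\sum_{b\in W\setminus\{A_W\}}\rho(A_W,b,R)\,(\mathbf e_{A_W}-\mathbf e_b),\qquad \widehat\nabla=\sum_{a\in D}g_a\nabla f_\theta(a). \tag{4}$$

**Algorithm 1: TPGD.** Given $\theta_1$ and learning rates $\eta_t$, repeat for $t=1,2,\dots$

1. Receive a query and score its documents with $f_{\theta_t}$.
2. Display a ranking drawn from (1), and record the clicks.
3. Form the tiers and tails, and compute $\widehat\nabla$ by (4).
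4. Set $\theta_{t+1}=\theta_t+\eta_t\widehat\nabla$.

Each ratio in (3) takes $O(K)$ operations, so computing $g$ takes $O(n\log n+K^2n)$.

### 3.2 Unbiased gradient estimation

This section answers RQ1. We state the theorem first, then its assumptions, and then its proof.

Call $G\in\mathbb R^D$ a *gain vector* if $G_a>G_b$ implies $r_a\ge r_b$. Examples are $r_a$, $2^{r_a}$, and the indicator that $r_a$ exceeds a threshold. Each gain vector defines a supervised loss on score vectors $y$, a weighted and margin-free form of the pairwise hinge loss [8]:
$$\mathcal L_G(y)=\sum_{a,b\in D}(G_a-G_b)_+\,(y_b-y_a)_+ .$$
We write $\mathcal L_G'(y;v)$ for its one-sided derivative in direction $v$.

**Theorem 1.** *Fix any differentiable model and any parameters, with scores $s$, and let $v=E[g]$.*

*(a) Pairwise unbiasedness. Under Assumption 1, there are weights $\alpha_{ab}=-\alpha_{ba}$ such that*
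$$v=\sum_{\{a,b\}}\alpha_{ab}(\mathbf e_a-\mathbf e_b),\qquad E[\widehat\nabla]=\sum_{\{a,b\}}\alpha_{ab}\big(\nabla f_\theta(a)-\nabla f_\theta(b)\big),$$
*and $\operatorname{sign}\alpha_{ab}=\operatorname{sign}(r_a-r_b)$ for every pair.*

*(b) Listwise unbiasedness. Under Assumptions 1 and 2, for every gain vector $G$ and every $y$ with $\|y-s\|_\infty\le1/(2n)$,*
$$\mathcal L_G'(y;v)\le-2\sum_{a,b:\ y_b>y_a}(G_a-G_b)_+\,\alpha_{ab}\le0 .$$
*In particular, $v$ is a strict descent direction for $\mathcal L_r$ at $s$ whenever a document outscores a more relevant one.*

*(c) Order within tiers. Under Assumptions 1 and 2, if $a$ and $b$ share a tier, then $\operatorname{sign}(v_a-v_b)=\operatorname{sign}(r_a-r_b)$.*

**Assumptions.** Let $p_i(R)=P(c_i=1\mid R)$. We restrict only these marginals, so clicks may depend on each other in any way.

*Assumption 1.* If $R_i=a$, $b\notin\{R_1,\dots,R_i\}$ and $r_a\ge r_b$, then $p_i(R)\ge p_i(R^{ab})$. The inequality is strict if $i=1$ and $r_a>r_b$.

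This is an ordinal form of the exchange assumption in [12]. It follows from the five assumptions of [14]: use their second and fourth if $b$ is not directly below $a$, and their second, third and fifth if it is. Part (a) therefore has the conclusion of their theorem under a weaker hypothesis.

*Assumption 2.* The user reads top-down: $p_i(R)=p(R_i\mid h)$ depends only on $R_i$ and the prefix $h=(R_1,\dots,R_{i-1})$.

Both assumptions hold when $p(a\mid h)=\beta(h)+\gamma(h)r_a$ with $\gamma\ge0$ and $\gamma(\emptyset)>0$. With $r$ as attractiveness, this covers trust bias and the position-based, cascade, dependent click, dynamic Bayesian network and user browsing models [4].

**Proof of Theorem 1.**

*Part (a).* Fix a tail $W$ and distinct $a,b\in W$. The map $R\mapsto R^{ab}$ is a bijection from the rankings with leader $a$ to those with leader $b$. It preserves $\tau_W$ and the prefix $H_W$ above the leader. Hence the expected coefficient of $\mathbf e_a-\mathbf e_b$ contributed by this pair and tail is
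$$\alpha^W_{ab}=\frac{m_{ab}}{\min(w_a,w_b)}\sum_{R:\,A_W=a}\min\big(P(R),P(R^{ab})\big)\big(p_{\tau_W}(R)-p_{\tau_W}(R^{ab})\big). \tag{5}$$
Put $\alpha_{ab}=\sum_{W\ni a,b}\alpha^W_{ab}$. If $r_a\ge r_b$, every term is nonnegative by Assumption 1. If $r_a>r_b$, the terms for $W=D$ are positive. Since $\alpha_{ab}=-\alpha_{ba}$, this proves (a).

*A closed form.* Give each document $a$ an independent exponential clock of rate $w_a$. The first $K$ documents to ring have distribution (1). By memorylessness, the ringing order within $W$ is Plackett-Luce on $W$, and is independent of the first ringing time in $W$ and of the clocks outside $W$. It is therefore independent of $H_W$, and $P(A_W=b)=w_b/Z_W$.

Suppose $w_a\ge w_b$ and $R$ has leader $a$. Every prefix of $R$ weighs at least as much as the corresponding prefix of $R^{ab}$. Thus each denominator in (1) is no larger for $R$, while the product of the numerators is no smaller. The minimum in (5) is then $P(R^{ab})$, and these probabilities sum to $w_b/Z_W$. Write $\bar p_W(a)=E[p(a\mid H_W)]$. By independence, and by symmetry in $a$ and $b$, all distinct $a,b\in W$ satisfy
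$$E\big[\rho(a,b,R)\mathbf 1\{A_W=a\}\big]=\frac{m_{ab}}{Z_W},\qquad \alpha^W_{ab}=\frac{m_{ab}}{Z_W}\big(\bar p_W(a)-\bar p_W(b)\big). \tag{6}$$
By Assumption 1, $r_a\ge r_b$ implies $\bar p_W(a)\ge\bar p_W(b)$.

*Part (b).* For a tail $W$ and $x>0$, let $B=\{a\in W:m_a\ge x\}$. Define $u=u^{W,x}$ by
$$u_a=\sum_{d\in B}\big(\bar p_W(a)-\bar p_W(d)\big)\ \text{ for }a\in B,\qquad u_a=0\ \text{ otherwise}.$$
Since $m_{ab}=\int_0^\infty\mathbf 1\{a,b\in B\}\,dx$, equation (6) gives
$$v=\sum_W\frac1{Z_W}\int_0^\infty u^{W,x}\,dx .$$
This is a finite nonnegative combination. As $\mathcal L_G$ is convex, $\mathcal L_G'(y;\cdot)$ is sublinear, so we may bound the derivative along each $u$ and add the results.

If $\phi_a$ is a nondecreasing function of $G_a$, then
$$\sum_{a\in B}\phi_au_a=\sum_{\{a,d\}\subseteq B}(\phi_a-\phi_d)\big(\bar p_W(a)-\bar p_W(d)\big)\ge0. \tag{7}$$
The set $B$ is a union of consecutive tiers, and $\|y-s\|_\infty\le1/(2n)$. So in $y$, each document outside $B$ lies strictly above all of $B$ or strictly below all of $B$. The terms of $\mathcal L_G$ that can change fall into three cases.

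1. A document $b$ lies above $B$. Its pairs with $B$ contribute $-\sum_{a\in B}(G_a-G_b)_+u_a$, which is at most 0 by (7).
2. A document $a$ lies below $B$. Its pairs with $B$ contribute $\sum_{b\in B}(G_a-G_b)_+u_b$, which is at most 0 by (7) with $\phi_b=-(G_a-G_b)_+$.
3. Both documents lie in $B$, and $G_a>G_b$. Then $u_b-u_a=-|B|(\bar p_W(a)-\bar p_W(b))\le0$, so their term cannot increase. If $y_b>y_a$, its derivative is at most $-2(G_a-G_b)(\bar p_W(a)-\bar p_W(b))$.

Integrating over $x$, dividing by $Z_W$, and summing over $W$ proves (b).

*Part (c).* Documents in one tier belong to the same tails and have $m_{ad}=m_{bd}$ for all $d$. By (6),
$$v_a-v_b=\sum_{W\ni a}\frac{\bar p_W(a)-\bar p_W(b)}{Z_W}\sum_{d\in W}m_{ad}.$$
If $r_a\ge r_b$, all terms are nonnegative, and if $r_a>r_b$, the term for $W=D$ is positive. Exchanging $a$ and $b$ completes the proof. ∎

The answer to RQ1 is yes: TPGD is correct for each pair under a weaker assumption, and for top-down users it is also correct for their sum.

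## 4 Learning Setup

This section specifies the setting in which we answer RQ2.

### 4.1 Model and users

We fix a query and give every document a free score, $f_\theta(a)=\theta_a$, so that $s^{t+1}=s^t+\eta_tg^t$. Section 5.3 explains this choice. For the analysis, we number the documents so that $r_1\ge\dots\ge r_n$.

The user may differ at every impression, and may be chosen adversarially based on the past. Each user satisfies Assumptions 1 and 2, and the following quantitative condition.

*Assumption 3.* There are fixed, unknown numbers $1\ge\chi_1\ge\dots\ge\chi_K\ge0$ such that
$$p(a\mid h)-p(b\mid h)\ge\chi_{|h|+1}(r_a-r_b)$$
whenever $a,b\notin h$ and $r_a\ge r_b$.

### 4.2 Metric

Regret is the expected loss in discounted cumulative gain, with discounts $\chi_i$:
$$\mathrm{Reg}_T=E\sum_{t=1}^T\sum_{i=1}^K\chi_i\big(r_i-r_{R^t_i}\big).$$
For a position-based user with examination probabilities $\chi_i$, this is the expected number of lost clicks. For the cascade model, with $\chi_i=\prod_{j<i}(1-r_j)$, it is an upper bound on that number. We define the gap as
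$$\Delta=\chi_K\min_{a\le\min(K,n-1)}(r_a-r_{a+1}),$$
which may be zero.

### 4.3 Learning rate

Let $\ell=\ln(2nT)$. We take $\kappa=K$ for a *cold start*, $s^1=0$, and $\kappa=n$ for a *warm start* from arbitrary scores. In the style of AdaGrad [5], we set
$$U_t=\sum_{\text{tails }W\text{ of }s^t}\Big(1-\frac{w_W^+}{Z_W}\Big),\qquad S_t=\sqrt{Kn\Big(Kn+\sum_{j\le t}U_j\Big)},\qquad\eta_t=\frac1{32\kappa\ell S_t}.$$
This rate uses no knowledge of $r$, $\chi$, $\Delta$ or the click model.

## 5 Results and Analysis

We bound the regret of TPGD, compare it with PDGD, and then discuss shared parameters.

### 5.1 Convergence and user experience

**Theorem 2.** *In the setting of Section 4, TPGD with a cold start satisfies*
$$\mathrm{Reg}_T\le C\min\Big\{K^6\ell^3\sqrt{nT},\ \ K^{10}\ell^6\,\frac n\Delta\Big\}$$
*for an absolute constant $C$. With a warm start from any $s^1$,*
$$\mathrm{Reg}_T\le C(n,s^1)\min\big\{\ell^3\sqrt T,\ \ell^6/\Delta\big\}.$$

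For comparison, suppose that $n/K\ge8$ is an integer and $T\ge\max(K,n/K)$. Then every algorithm has regret at least $\sqrt{KnT}/(16\sqrt2)$ for some user with $p(a\mid h)=r_a$ [12, Theorem 2]. The first cold-start bound is therefore optimal in $n$ and $T$, up to logarithms, for fixed $K$.

**Proof.** Let $\varepsilon=1/(4\kappa)$ and $I=n^3(\max_as^1_a-\min_as^1_a)$, so $I=0$ for a cold start. Below, $C$ denotes constants that depend only on $I$.

Let $v^t$ and $\alpha^t$ be the quantities of Theorem 1 at impression $t$, conditional on the past and the current user. Note that $\alpha^t_{ab}\ge0$ for $a<b$. We accumulate the expected updates along the actual trajectory:
$$y^1=s^1,\qquad y^{t+1}=y^t+\eta_tv^t .$$

*Step 1: the scores stay close to $y$.* Let $g^W$ be the contribution of tail $W$ to $g$. We split according to whether $a$ is the leader, and use Cauchy-Schwarz, $\rho\le1$ and (6). For $a\in W$, this gives
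$$E\big[(g_a^W)^2\big]\le\big((n-1)+1\big)\sum_{b\in W\setminus\{a\}}\frac{m_{ab}}{Z_W}\le n\Big(1-\frac{w_W^+}{Z_W}\Big).$$
For the last inequality, fix a heaviest document of $W$, bound $m_{ab}$ by $w_a$ when $b$ is that document, and by $w_b$ otherwise. There are at most $K$ tails, so $g^t_a$ has conditional second moment at most $KnU_t$. Also $|g^t_a|\le Kn$.

Since $\eta_t=\varepsilon/(8\ell S_t)$ is predictable and $S_t\ge Kn$, the process $s_a^t-y_a^t$ is a martingale with increments bounded by $\varepsilon/(4\ell)$. Its total conditional variance is at most
$$\frac{\varepsilon^2}{64\ell^2}\sum_{t\le T}\frac{U_t}{Kn+\sum_{j\le t}U_j}\le\frac{\varepsilon^2}{64\ell^2}\ln\Big(1+\frac Tn\Big)\le\frac{\varepsilon^2}{64\ell}.$$

We use Freedman's inequality [6]. A martingale started at 0, with increments bounded by $M$ and total conditional variance at most $\sigma^2$, ever reaches absolute value $x$ with probability at most $2\exp(-x^2/(2\sigma^2+2Mx/3))$. For $x=\varepsilon/2$, this is at most $2e^{-2\ell}$.

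Take a union bound over documents, and note that $\|\eta_tv^t\|_\infty\le\varepsilon/2$. With probability at least $1-1/(nT)$,
$$\|y^t-s^t\|_\infty\le\varepsilon\quad\text{and}\quad\|y^{t+1}-s^t\|_\infty\le\varepsilon\qquad\text{for all }t\le T. \tag{8}$$
The failure event adds at most $KT/(nT)\le1$ to the regret. From here on we work on the event (8).

*Step 2: the best documents do not fall behind.* We claim that
$$y^t_b-y^t_a\le I\qquad\text{for all }a\le K,\ b>a,\ t\le T+1. \tag{9}$$

For a warm start, take $G_a=-a$. By (8), the segment from $y^t$ to $y^{t+1}$ lies within $1/(2n)$ of $s^t$. Theorem 1(b) then gives $\mathcal L_G(y^{t+1})\le\mathcal L_G(y^t)$. Hence $y_b^t-y_a^t\le\mathcal L_G(s^1)\le I$.

For a cold start, we use induction on $t$. If (9) holds at $t$, then $y^t_K$ is the $K$-th largest entry of $y^t$. For $a\le K$ and $b>a$, equation (8) therefore gives
$$s^t_a\ge s^t_{(K)}-2\varepsilon\quad\text{and}\quad s_a^t\ge s_b^t-2\varepsilon .$$
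If $s^t_a-s^t_b>2\varepsilon$, then $y^{t+1}_a>y^{t+1}_b$ by (8). Otherwise the two scores are within $2\varepsilon\le1/K$ of each other, and both are at least $s^t_{(K)}-4\varepsilon\ge s^t_{(K)}-1$. Neither (T1) nor (T2) separates them, so $v^t_a\ge v^t_b$ by Theorem 1(c). This proves (9).

It follows that $s^t_b\le s^t_a+I+1$ for $a\le K$ and $b>a$. Combining this with (2), (6) and Assumption 3, every tail $W$ that contains such a pair satisfies
$$\alpha^W_{ab}\ge e^{-I-4}\,\frac{w_b}{Z_W}\,E[\chi_{\tau_W}]\,(r_a-r_b). \tag{10}$$

*Step 3: the scores grow slowly.* By (6) and $\eta_t\le1/(Kn)$,
$$\eta_t|\alpha^t_{ab}|\le\frac1n\exp\big(\min(s^t_a,s^t_b)-\max(s^t_a,s^t_b,s^t_{(K)})\big).$$
Call a pair *negligible* if this exponent is at most $-\ell$. For such a pair, $\eta_t|\alpha^t_{ab}|\le1/(n^2T)$.

Consider the difference $y_j^t-y_{j+1}^t$ for $j<K$. It starts at most at $I$. In one step it grows by at most 1, and also by at most
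$$\eta_t\sum_{b>j}\alpha^t_{jb}+\eta_t\sum_{a\le j}\alpha^t_{a,j+1}.$$
When the difference is at least $\ell+I+1$, these $n$ terms all belong to negligible pairs by (8) and (9), so it grows by at most $1/T$. Hence it never exceeds $\lambda=\ell+I+3$.

Let $\Lambda=K\lambda$, and define
$$\Gamma_t=\sum_a(y^t_a-y^t_1+\Lambda)_+,\qquad Y_t=\{a:y^{t+1}_a>y^{t+1}_1-\Lambda\},\qquad\delta_t=\eta_tv^t_1\in[0,1].$$
By (9), each summand of $\Gamma_t$ is at most $2\Lambda$. The summand for $a=1$ equals $\Lambda$.

We have $s^t_{(K)}\ge\min_{a\le K}s_a^t\ge y_1^{t+1}-(K-1)\lambda-\varepsilon$, whereas $s_b^t\le y^{t+1}_1-K\lambda+\varepsilon$ for $b\notin Y_t$. So every pair with a member outside $Y_t$ is negligible. Pairs inside $Y_t$ cancel in $\sum_{a\in Y_t}v^t_a$. Therefore
$$\Gamma_{t+1}-\Gamma_t\le\sum_{a\in Y_t}\eta_t(v^t_a-v^t_1)\le\frac1T-|Y_t|\,\delta_t\le\frac1T-\frac{\Gamma_{t+1}}{2\Lambda}\,\delta_t .$$
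As $\Gamma_t\ge1$, this yields $\Gamma_{t+1}(1+\delta_t/(2\Lambda))\le\Gamma_t(1+1/T)$. Take logarithms and sum over $t$, using $\ln(1+x)\ge x/2$ on $[0,1]$ and $\Gamma_1/\Gamma_{T+1}\le2n$:
$$y_1^{T+1}-y_1^1=\sum_t\delta_t\le4\Lambda(1+\ln 2n)\le8\Lambda\ell .$$
By (9), every coordinate satisfies $y_a^{T+1}-y_a^1\le8\Lambda\ell+2I\le10\Lambda\ell$.

Now put $\Phi_t=\sum_{a\le K}\sum_{b>a}\alpha^t_{ab}$. For each $j\le K$,
$$\sum_{b>j}\alpha^t_{jb}\le\sum_{a\le j<b}\alpha^t_{ab}=\sum_{a\le j}v^t_a .$$
Thus $\sum_t\eta_t\Phi_t\le10K^2\Lambda\ell$. Since $\eta_t$ is nonincreasing,
$$\sum_{t\le T}\Phi_t\le C\kappa K^3\ell^3S_T. \tag{11}$$

*Step 4: the pair weights pay for the regret.* Fix an impression. Suppose $R_i=b$, and let $a$ be the smallest index absent from $R_1,\dots,R_{i-1}$. Then $a\le\min(i,b)$, so position $i$ contributes at most $\chi_i(r_a-r_b)$ to the regret. If $a<b$, we charge this amount to the pair $(a,b)$. Each pair is charged at most once.

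Fix $a\le K$ and $b>a$, and let $W$ be the smallest tail containing both. Let $Q$ be the event that, in the ringing order of $W$, document $b$ precedes $a$ and is among the first $K$. A charge requires $Q$ and $i\ge\tau_W$. Because $Q$ is independent of $H_W$, the expected charge is at most
$$(r_a-r_b)\,E[\chi_{\tau_W}]\,P(Q).$$

By minimality of $W$, its first tier contains $a$, $b$, or the document of score rank $K$. Each of these has score at most $s_a+I+1$. For the last one, this holds because some document among the $K$ highest-scoring has index at least $K$. Tiers have width at most 3, so $w^+_W\le e^{I+4}w_a$. There are now two cases:

- If $Z_W\ge2Kw_W^+$, at least half the weight of $W$ remains at each of its first $K$ draws, so $P(Q)\le2Kw_b/Z_W$.
- Otherwise, $P(Q)\le w_b/w_a\le2Ke^{I+4}w_b/Z_W$.

By (10), the expected charge is at most $CK\alpha_{ab}$ in both cases. The conditional regret of impression $t$ is thus at most $CK\Phi_t$. By (11), the sum over all impressions is at most
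$$C\kappa K^4\ell^3S_T. \tag{12}$$

*Step 5: bounding $S_T$.* If $T\ge n$, then $U_t\le K$ gives $S_T\le K\sqrt{2nT}$, so (12) is at most $C\kappa K^5\ell^3\sqrt{nT}$. If $T<n$, the same bound follows from $\mathrm{Reg}_T\le KT$.

Suppose next that $\Delta>0$. The smallest index $a$ in a tail $W$ is at most $K$, so (10) gives
$$\Delta\Big(1-\frac{w^+_W}{Z_W}\Big)\le\Delta\sum_{b\in W\setminus\{a\}}\frac{w_b}{Z_W}\le e^{I+4}\sum_{b\in W\setminus\{a\}}\alpha^W_{ab}.$$
Summing over tails, $\Delta U_t\le C\Phi_t$. With (11) and $S_T\ge Kn$,
$$S_T^2\le KnS_T+C\kappa K^4\ell^3nS_T/\Delta .$$
Hence $S_T\le C\kappa K^4\ell^3n/\Delta$, and (12) is at most $C\kappa^2K^8\ell^6n/\Delta$. Substituting $\kappa=K$ or $\kappa=n$ completes the proof. ∎

This answers RQ2 positively. The warm-start bound also shows that TPGD recovers from any wrong initial ranker.

### 5.2 Improvements over PDGD

PDGD prefers a clicked document $a$ to each unclicked document $b$ displayed no more than one position below the last click. It gives this preference the weight
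$$\frac{P(R^{ab})}{P(R)+P(R^{ab})}\cdot\frac{w_aw_b}{(w_a+w_b)^2}.$$

**Proposition 3.** *For PDGD with free scores, each of the following occurs for some user who satisfies Assumptions 1–3.*

*(a) The unique most relevant document has a negative expected update.*

*(b) All pair weights have the correct sign, but the expected update increases $\mathcal L_r$.*

*(c) All pair weights have the correct sign, but from a cold start $\mathrm{Reg}_T\ge c_0T$, for all $T$ and all constant learning rates $\eta\in(0,1]$. Here $c_0>0$ is an absolute constant.*

**Proof.** (a) Take $n=K=6$, equal scores, and a cascading user. When examined, document 1 is clicked with probability $x=0.51$, and a click on it ends the session. Every other document is clicked with probability $1/2$ when examined, and never ends the session. Rankings are uniform, and every preference has weight $1/8$.

Fix $b\ne1$ and positions $i<j$, and add up the two placements of $\{1,b\}$ there. The total probability of a preference for 1 over $b$ is $x\mathbf 1\{j=i+1\}+x/2$. For $b$ over 1 it is $(1-x)(1+q_{ij})/2$. Here $q_{ij}=1$ if $j=i+1$. Otherwise $q_{ij}=1-2^{-(7-j)}$, the probability of a click at position $j-1$ or below position $j$.

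Over the 15 position pairs, $\sum q_{ij}=191/16$. The net total for document 1 is
$$5x+\frac{15x}2-\frac{1-x}2\Big(15+\frac{191}{16}\Big)=6.375-6.5996875<0 .$$

(b) Take $n=3$ and $K=2$, and let each displayed document $a$ be clicked independently with probability $r_a$. With $Z=Z_D$, the expected weight of the preference for $a$ over $b$ is $r_a(1-r_b)\omega_{ab}$, where
$$\omega_{ab}=\frac{2w_a^2w_b^2}{Z(2Z-w_a-w_b)(w_a+w_b)^2}. \tag{13}$$
The net weight is $\alpha_{ab}=(r_a-r_b)\omega_{ab}$, which has the correct sign.

Let $w_2>w_1>w_3$ and $r=(\frac12+\delta,\frac12,0)$. Then $\omega_{23}>\omega_{13}$, so $v_2-v_1=\alpha_{23}-\alpha_{13}-2\alpha_{12}>0$ for small $\delta>0$. Hence $\mathcal L_r=\delta(s_2-s_1)$ increases.

(c) Use the setting of (b) with $r=(1,\frac12,0)$ and $\chi_1=\chi_2=1$. An impression yields at most one preference, and it is $(1,2)$, $(1,3)$ or $(2,3)$. Thus $w_1\ge1\ge w_3$ and $w_1w_2w_3=1$ at all times. Define
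$$F=\frac{w_1^2w_2^4}{w_3^6},\qquad\xi=\frac{\min(w_1,w_2)}{w_3}.$$
An update of size $u\le\eta/4$ on these three pairs multiplies $F$ by $e^{-2u}$, $e^{8u}$ and $e^{10u}$, respectively. By (13), $\omega_{ab}$ is within constant factors of $\min(w_a,w_b)^2/Z^2$. So there are absolute constants $C_1,C_2>0$ such that the expected change of $F$ is at most
$$\eta\,\frac{Fw_3^2}{Z^2}\,(C_1-C_2\xi^2).$$
Since $\max(w_1,w_2)\le Z\le3\max(w_1,w_2)$, the factor $Fw_3^2/Z^2$ is between $1/9$ and 1 times $\xi^2(w_2/w_3)^2$.

We always have $w_2/w_3\ge\xi$. So for a large absolute constant $\xi_0\ge e$, the expected change is at most $-\eta$ when $\xi\ge\xi_0$.

When $\xi<\xi_0$, we have $w_2/w_3\le\xi_0^2$. This is immediate if $w_2\le w_1$. Otherwise $1/w_3\le\xi$, and $w_2/w_3=1/(w_1w_3^2)\le\xi_0^2$. The expected change is then at most $C_3\eta$, for an absolute constant $C_3$.

Let $N$ count the impressions with $\xi<\xi_0$. Since $F$ starts at 1 and stays positive,
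$$(1+C_3)\,E[N]\ge T-1/\eta .$$
If $T>2/\eta$, this gives $E[N]\ge T/(2+2C_3)$. If $T\le2/\eta$, then $N=T$, because $\ln\xi$ starts at 0 and moves by at most $\eta/2$ per step.

At each counted impression, document 3 rings before the lighter of the other two with probability at least $1/(1+\xi_0)$. It is then displayed, which costs at least $1/2$. ∎

Hence the answer to RQ3 is yes. Under our assumptions, Theorem 1(a), Theorem 1(b) and sublinear regret each fail for PDGD. Part (c) also gives a negative answer to the regret question of [14] for the algorithm stated there.

### 5.3 Shared parameters

Theorem 1(a) describes the parameter update of any differentiable model, whereas parts (b) and (c) describe the update of the scores. For a linear model whose document features are linearly independent, a least-squares step realizes the score update exactly, and Theorem 2 applies unchanged. For plain gradient steps on shared parameters, no weighting based on scores alone can be both pairwise and listwise unbiased.

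**Proposition 4.** *Consider a method whose update on a two-document query is $X(\nabla f_\theta(a)-\nabla f_\theta(b))$. Suppose that its rankings depend only on the scores, that $X$ depends only on the scores, ranking and clicks, and that it treats the two documents symmetrically. Suppose it is pairwise unbiased for users who click independently with probabilities $r$. Then there is a linear problem with two queries and a perfect ranker, on which every expected update along the path from $\theta=0$ increases the average of $\mathcal L_r$.*

**Proof.** At scores $(x/2,-x/2)$, the expectation $E[X]$ is affine in each of $r_a$ and $r_b$, and vanishes when $r_a=r_b$. It therefore equals $\psi(x)(r_a-r_b)$. Unbiasedness makes $\psi$ positive, and symmetry makes it even.

Give both queries the same two distinct relevances, with features $z/2$ for the better document and $-z/2$ for the worse. Let $z=(1,0)$ with probability $3/4$, and $z=(-2,1)$ with probability $1/4$. The parameter $(1,3)$ ranks both queries correctly.

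At $\theta=(x,x)$ with $x\ge0$, the score differences are $x$ and $-x$. The expected update is therefore a positive multiple of $3(1,0)+(-2,1)=(1,1)$. So $\theta$ stays on this ray, the first loss stays zero, and the second grows. ∎

## 6 Conclusion

We have strengthened the unbiasedness theorem for differentiable OLTR. TPGD has the pairwise guarantee of PDGD under a weaker assumption. For top-down users, its expected score update also descends on all the losses $\mathcal L_G$ at once. With free scores, this gives sublinear regret from every initialization, and from a cold start the regret is near-optimal in the number of documents and impressions. PDGD itself can have linear regret in the same setting.

Several questions remain. Our powers of $K$ and $\log nT$ are larger than those of TopRank, and we have not tried to optimize them. Our results are theoretical, so the practical performance of TPGD is still to be measured. Finally, Proposition 4 suggests that convergence with shared parameters will require updates that use the features or the history, and not only the current scores.
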